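# THE SHARP NUMBER OF CONSTRAINTS IN KKT CONDITIONS FOR NON-LIPSCHITZ INTERVAL-VALUED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For interval-valued multiobjective semi-infinite programs in $\mathbb R^n$, the Karush–Kuhn–Tucker condition of Jennane, Kalmoun and Lafhim places the origin in the closure of a weighted sum of possibly unbounded convexificators. We ask how many constraints this sum must involve. Whenever the condition holds with finitely many constraints, we prove that it holds with at most $\max\{n,2n-2\}$ of them. The bound becomes $\max\{n,2n-3\}$ if recession cones may be added to the sum, $\max\{n,2n-4\}$ if the convexificators of the active constraints generate a closed cone, and $n$ if this cone is polyhedral. All four bounds are attained in every dimension.

**Mathematics Subject Classification.** 49J52, 90C34, 90C46, 52A35.

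**Keywords.** Semi-infinite programming, interval-valued functions, Karush–Kuhn–Tucker conditions, unbounded convexificators, Carathéodory's theorem.

## 1. INTRODUCTION

A basic principle of semi-infinite programming is that a problem in $n$ variables needs only $n$ of its constraints in a Karush–Kuhn–Tucker (KKT) condition. When the condition is an equation between gradients or subgradients, this is Carathéodory's theorem. Related reductions based on Helly's theorem go back to Levin [15] and Borwein [2]. The analogous question for the number of objectives was studied in [6, 18].

Considerable work has since been devoted to data that are not locally Lipschitz. For convex problems with possibly discontinuous constraints, Goberna and Kanzi [9] obtained KKT conditions from Abadie's qualification and the closedness of the cone of active subgradients. Recent rules of Caro and Hantoute [4] use $\varepsilon$-subdifferentials. Without convexity, one can use the convexificators of Jeyakumar and Luc [12], which may be unbounded. They were applied to semi-infinite programs by Kabgani and Soleimani-damaneh [13], and to interval-valued ones by Jennane, Kalmoun and Lafhim [10]. The necessary condition stated in [10, Thm. 4.5] has the form

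$$0\in \operatorname{cl}\Big[C_0+\sum_{t\in T'}\mu_tC_t\Big],\qquad |T'|\le n, \tag{1.1}$$

where the convex sets $C_0$ and $C_t$ are built from convexificators of the objectives and of the active constraints. Gadhi and Ichatouhane [7, 8] gave counterexamples to results used in its proof and proposed another formulation. The erratum [11] amends the interval order and maintains the theorem.

Condition (1.1) raises a question that is independent of this exchange and, to our knowledge, has not been considered. *If the inclusion holds for some finite set $T'$, how small can $T'$ be made?* Carathéodory's theorem does not answer it, because the multipliers are fixed before the closure is taken. Applied along an approximating sequence, that theorem produces multipliers which may tend to zero or to infinity.

We determine the answer for arbitrary prescribed convexificators.

| Setting | Sharp bound on the number of constraints |
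|---|---|
| No further assumption | $\max\{n,2n-2\}$ |
| Recession cones of the selected convexificators may be added | $\max\{n,2n-3\}$ |
| The active convexificators generate a closed cone | $\max\{n,2n-4\}$ |
| They generate a polyhedral cone | $n$ |

Thus the classical count first fails in dimension three. Under the closed cone qualification it first fails in dimension five. We also find the sharp bound in terms of the number of constraints with an unbounded convexificator. The examples satisfy all hypotheses of [10, Thm. 4.5] and use upper regular convexificators. For objectives with bounded convexificators and locally star-shaped feasible sets, we deduce a necessary optimality condition from Abadie's qualification and a condition strictly weaker than closedness of the cone.

The proofs combine Carathéodory's theorem with a dimension reduction in the spirit of Borwein and Wolkowicz [3]. The factor two comes from a version for cones of Katchalski's theorem on the dimension of intersections [14]; see also [1]. The bounds $2n-3$ and $2n-4$ require a description of its equality case.

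Section 2 collects the tools, and Section 3 rewrites the KKT condition in terms of support functions. The general bound and the necessary condition are proved in Section 4. Section 5 gives the three smaller bounds. Sharpness is established in Section 6, and Section 7 concludes.

## 2. PRELIMINARIES

For $S\subset\mathbb R^n$, we write $\operatorname{co}S$, $\operatorname{cl}S$, $\operatorname{ri}S$ and $\operatorname{span}S$ for the convex hull, closure, relative interior and linear hull. The smallest convex cone containing $S$ and the origin is $\operatorname{cone}S$. All convex cones below contain the origin. The polar cone is $S^\circ=\{x:\langle \xi,x\rangle\le0\ \ \forall\xi\in S\}$. For nonempty $S$ we have $0S=\{0\}$.

Let $C$ be nonempty and convex. Its support function $\sigma_C(x)=\sup_{\xi\in C}\langle\xi,x\rangle$ is sublinear, with values in $\mathbb R\cup\{+\infty\}$. The domain of $\sigma_C$ is a convex cone, called the barrier cone of $C$. The polar of the barrier cone is the recession cone of $\operatorname{cl}C$ [17, Cor. 14.2.1], which we denote by $C^\infty$.

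**Lemma 2.1** ([17, Thms. 6.1, 13.1, 23.8 and Cors. 17.1.2, 23.8.1]).

(i) *A nonempty convex set $C$ satisfies $0\in\operatorname{cl}C$ if and only if $\sigma_C\ge0$.*

(ii) *In a space of dimension $\ell$, each point of the cone generated by a union of convex sets is a nonnegative combination of at most $\ell$ points, taken from different sets.*

(iii) *Let $\varphi_1,\dots,\varphi_r$ be sublinear functions from a subspace $V$ to $\mathbb R\cup\{+\infty\}$ which vanish at $0$. Suppose that the relative interiors of their domains have a common point and that $\sum_i\varphi_i\ge0$. Then there are $\xi_i\in V$ with $\sum_i\xi_i=0$ and $\langle\xi_i,\cdot\rangle\le\varphi_i$ on $V$.*

(iv) *Let $B$ be a convex cone and $M$ a subspace meeting $\operatorname{ri}B$. Then $M\cap\operatorname{ri}B$ is dense in $M\cap B$, and $(B\cap M)^\circ=B^\circ+M^\perp$.*

**Definition 2.2** (see [10, 12]). A closed set $\partial^*f(\bar x)$ is an upper semi-regular convexificator (USRC) of $f:\mathbb R^n\to\mathbb R$ at $\bar x$ if

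$$\limsup_{\tau\downarrow0}\frac{f(\bar x+\tau d)-f(\bar x)}{\tau}\le\sup_{\xi\in\partial^*f(\bar x)}\langle\xi,d\rangle\qquad\forall d\in\mathbb R^n.$$

It is upper regular if equality holds for all $d$.

Taking $d=0$ shows that a USRC is nonempty. All upper regular convexificators of $f$ at $\bar x$ have the same closed convex hull.

For $\bar x\in\Omega\subset\mathbb R^n$, let $D_\Omega(\bar x)$ be the set of $d$ such that $\bar x+\tau d\in\Omega$ for all small $\tau>0$. Let $T_\Omega(\bar x)$ be the Bouligand tangent cone. The set $\Omega$ is locally star-shaped at $\bar x$ if $\Omega-\bar x\subset D_\Omega(\bar x)$. In that case $T_\Omega(\bar x)=\operatorname{cl}D_\Omega(\bar x)$.

## 3. THE PROBLEM AND ITS REFORMULATION

We study the program

$$\min\{(F_1(x),\dots,F_p(x)):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:G_t(x)\le_{LU}A_t\ \ \forall t\in T\}. \tag{3.1}$$

Here $T$ is arbitrary, $F_k=[F_k^L,F_k^U]$ and $G_t=[G_t^L,G_t^U]$ have real-valued endpoints, and $A_t=[A_t^L,A_t^U]$. Following [11], the constraint with index $t$ means

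$$g_t(x):=\max\{G_t^L(x)-A_t^L,\ G_t^U(x)-A_t^U\}\le0.$$

A point $\bar x\in\Omega$ is weak efficient if no feasible point gives a strictly smaller value to all $2p$ objective endpoints.

Fix $\bar x\in\Omega$ and put $T(\bar x)=\{t:g_t(\bar x)=0\}$. Fix also a USRC at $\bar x$ for each endpoint of the objectives and of the active constraints, and set

$$\Gamma=\bigcup_{t\in T(\bar x)}\big(\partial^*G_t^L(\bar x)\cup\partial^*G_t^U(\bar x)\big).$$

Abadie's constraint qualification (ACQ) is the inclusion $\Gamma^\circ\subset T_\Omega(\bar x)$. By *weights* we mean $\alpha,\beta\in\mathbb R_+^p$ with $\sum_k(\alpha_k+\beta_k)=1$. We write

$$C_0=\sum_{k=1}^p\big(\alpha_k\operatorname{co}\partial^*F_k^L(\bar x)+\beta_k\operatorname{co}\partial^*F_k^U(\bar x)\big),\qquad C_t^L=\operatorname{co}\partial^*G_t^L(\bar x),\qquad C_t^U=\operatorname{co}\partial^*G_t^U(\bar x).$$

**Definition 3.1.** The *KKT condition* holds with weights $(\alpha,\beta)$ and a finite set $T'\subset T(\bar x)$ if there are $\mu_t^L,\mu_t^U\ge0$ such that

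$$0\in\operatorname{cl}\Big[C_0+\sum_{t\in T'}\big(\mu_t^LC_t^L+\mu_t^UC_t^U\big)\Big]. \tag{3.2}$$

The *extended KKT condition* is obtained by adding $\sum_{t\in T'}\big((C_t^L)^\infty+(C_t^U)^\infty\big)$ inside the brackets.

The conclusion of [10, Thm. 4.5] is of the form (3.2) with $|T'|\le n$. The extended condition is weaker than (3.2). Recession terms are a usual device in multiplier rules for non-Lipschitz data; see [16]. As in [10], both endpoints of an active constraint may carry a multiplier. The proofs are unchanged if only active endpoints are admitted in $\Gamma$ and (3.2).

It is convenient to consider an arbitrary family of nonempty convex sets $C_0$ and $C_i$, $i\in I$, where $0\notin I$. Let $\sigma_i$ and $B_i$ be the support function and the barrier cone of $C_i$. Put $B_S=\bigcap_{i\in S}B_i$, with $B_\emptyset=\mathbb R^n$.

**Definition 3.2.** A finite set $J\subset I$ is a *support* if $0\in\operatorname{cl}[C_0+\sum_{i\in J}\mu_iC_i]$ for some $\mu_i>0$. It is an *extended support* if $0\in\operatorname{cl}[C_0+\sum_{i\in J}(\mu_iC_i+C_i^\infty)]$ for some $\mu_i\ge0$. Minimality refers to inclusion.

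**Lemma 3.3.** *A finite set $J$ is a support if and only if there are $\mu_i>0$ such that*

$$\sigma_0(x)+\sum_{i\in J}\mu_i\sigma_i(x)\ge0\qquad\forall x\in\mathbb R^n. \tag{3.3}$$

*Proof.* The left side is the support function of $C_0+\sum_{i\in J}\mu_iC_i$, so Lemma 2.1(i) applies. □

Inequality (3.3) is automatic outside $B_{J\cup\{0\}}$. A constraint may therefore be needed only because it makes this cone smaller.

## 4. NECESSARY CONDITIONS WITH AT MOST $\max\{n,2n-2\}$ CONSTRAINTS

Let $(B_i)_{i\in\bar J}$ be a finite nonempty family of convex cones, and let $V=\operatorname{span}B_{\bar J}$. We call $S\subset\bar J$ a *frame* if $B_S\subset V$. Part (i) of the next lemma is the version for cones of Katchalski's theorem [14]. We prove it because its construction is needed in part (ii). The separation step is that of Dubovitskii and Milyutin [5].

**Lemma 4.1.** *Let $m=n-\dim V$.*

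(i) *There is a frame with at most $2m$ elements.*

(ii) *Suppose that every frame has at least $2m$ elements. Then there are subspaces $\mathbb R^n=M_0\supsetneq\dots\supsetneq M_m=V$, distinct indices $i_1,j_1,\dots,i_m,j_m$, and vectors $u_k\in B_{i_k}^\circ$, $v_k\in B_{j_k}^\circ$ such that, for $k=1,\dots,m$,*

$$u_k+v_k\in M_{k-1}^\perp,\qquad M_k=M_{k-1}\cap u_k^\perp. \tag{4.1}$$

*In particular, $M_{k-1}\cap B_{i_k}\cap B_{j_k}\subset M_k$, and these $2m$ indices form a frame.*

*Proof.* (i) Let $M\supsetneq V$ be a subspace. We construct a set $P\subset\bar J$ and a subspace $M'$ with

$$M\cap B_P\subset M'\subsetneq M,\qquad |P|\le\dim M-\dim M'+1. \tag{4.2}$$

If some $B_i\cap M$ does not span $M$, take $P=\{i\}$ and $M'=\operatorname{span}(B_i\cap M)$.

Otherwise each $B_i\cap M$ has nonempty interior in $M$. These interiors have no common point, because $B_{\bar J}$ does not span $M$. Separate their product from the diagonal of $M^{\bar J}$. This gives vectors $w_i\in M$, not all zero, with $\sum_iw_i=0$ and $w_i\in(B_i\cap M)^\circ$.

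Among the nonzero $w_i$, choose a minimal subfamily $(w_i)_{i\in P}$ admitting a nontrivial nonnegative linear relation. After positive rescaling, $\sum_{i\in P}w_i=0$. This subfamily has rank $|P|-1\ge1$, since a second independent relation would yield a nonnegative relation with fewer terms. Let $M'$ be its orthogonal complement in $M$. For $x\in M\cap B_P$, the numbers $\langle w_i,x\rangle$, $i\in P$, are nonpositive and have sum zero. Hence $x\in M'$, and (4.2) holds.

By (4.2), $M'$ contains $V$. Starting from $M_0=\mathbb R^n$, we therefore reach $V$ after finitely many steps. Let $P_k$ be the sets used and $\delta_k\ge1$ the drops in dimension. Then $S=\bigcup_kP_k$ is a frame, and

$$|S|\le\sum_k|P_k|\le\sum_k(\delta_k+1)\le2\sum_k\delta_k=2m. \tag{4.3}$$

(ii) Equality now holds throughout (4.3). Thus $\delta_k=1$ for all $k$, and the sets $P_k=\{i_k,j_k\}$ are disjoint pairs. Step $k$ provides a nonzero $z_k\in M_{k-1}$ with

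$$z_k\in(B_{i_k}\cap M_{k-1})^\circ,\qquad -z_k\in(B_{j_k}\cap M_{k-1})^\circ,\qquad M_k=M_{k-1}\cap z_k^\perp.$$

We claim that $\operatorname{ri}B_i$ meets $M_{k-1}$ for each $i\in P_k$. If not, let $s$ be the least index for which $M_s\cap\operatorname{ri}B_i$ is empty, so that $1\le s<k$. The function $\langle z_s,\cdot\rangle$ has no zero on the nonempty convex set $M_{s-1}\cap\operatorname{ri}B_i$, and so has constant sign there. By symmetry, suppose that it is negative. Lemma 2.1(iv) gives $z_s\in(B_i\cap M_{s-1})^\circ$. Hence $M_{s-1}\cap B_i\cap B_{j_s}\subset M_s$, and $S\setminus\{i_s\}$ is still a frame. This contradicts the hypothesis and proves the claim.

By the claim and Lemma 2.1(iv), there are $u_k\in B_{i_k}^\circ$ and $v_k\in B_{j_k}^\circ$ such that $u_k-z_k$ and $v_k+z_k$ lie in $M_{k-1}^\perp$. These vectors satisfy (4.1). □

For a support $J$, the subspace $V$ and the frames will always refer to the barrier cones indexed by $\bar J=J\cup\{0\}$. We put $\ell=\dim V$.

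**Lemma 4.2.** *Let $J$ be a minimal support with $|J|>n$. There is a nonzero $d\in V$ with $\sigma_i(d)=0$ for all $i\in\bar J$. In particular $\ell\ge1$. Moreover, every frame $S$ satisfies*

$$|J|\le|S\setminus\{0\}|+\ell-1. \tag{4.4}$$

*Proof.* Fix multipliers satisfying (3.3). The convex set $C_0+\operatorname{cone}\bigcup_{i\in J}C_i$ does not contain the origin. Otherwise Lemma 2.1(ii) would give a support in $J$ with at most $n$ elements. Hence there is $d\ne0$ such that $\langle\cdot,d\rangle\le0$ on this set. It follows that $\sigma_i(d)\le0$ for all $i\in\bar J$. By (3.3), all these numbers vanish. In particular $d\in B_{\bar J}\subset V$.

Each $\sigma_i$, $i\in\bar J$, is finite on $B_{\bar J}$, which has nonempty interior in $V$. Lemma 2.1(iii) gives vectors $\xi_i\in V$ with

$$\xi_0+\sum_{i\in J}\mu_i\xi_i=0,\qquad\langle\xi_i,\cdot\rangle\le\sigma_i\ \text{ on }V.$$

The numbers $\langle\xi_i,d\rangle$ are nonpositive and a strictly positive combination of them is zero. So all $\xi_i$ lie in $V\cap d^\perp$, which has dimension $\ell-1$.

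Let $S$ be a frame. By Lemma 2.1(ii), there are $R\subset J\setminus S$ with $|R|\le\ell-1$ and numbers $\nu_i>0$ such that $\sum_{i\in J\setminus S}\mu_i\xi_i=\sum_{i\in R}\nu_i\xi_i$. Consider

$$\sigma_0+\sum_{i\in S\setminus\{0\}}\mu_i\sigma_i+\sum_{i\in R}\nu_i\sigma_i.$$

Outside $V$ this function equals $+\infty$, because $S$ is a frame. On $V$ it is at least $\langle\xi_0+\sum_{i\in J}\mu_i\xi_i,\cdot\rangle=0$. Thus $(S\setminus\{0\})\cup R$ is a support contained in $J$. Minimality of $J$ gives (4.4). □

We can now prove the general bound.

**Theorem 4.3.** *Suppose that the KKT condition holds with a finite set $T'$, and that at most $q$ constraints in $T'$ have an endpoint whose USRC is unbounded. Then it holds with the same weights and a set $T''\subset T'$ such that*

$$|T''|\le\max\big\{n,\ n-1+\min\{\lfloor q/2\rfloor,\,n-1\}\big\}\le\max\{n,2n-2\}. \tag{4.5}$$

*In particular, $n$ constraints suffice if $n\le2$ or $q\le3$.*

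*Proof.* Take $I=T'$ and $C_t=\mu_t^LC_t^L+\mu_t^UC_t^U$, with the multipliers of (3.2). Then $T'$ is a support. Let $J\subset T'$ be a minimal support. The KKT condition holds with $T''=J$, so we may assume $|J|>n$.

By Lemma 4.2, $m=n-\ell\le n-1$. Choose a frame $S$ with $|S|\le2m$. A bounded set has barrier cone $\mathbb R^n$, so its index can be deleted from $S$. We may therefore assume $|S\setminus\{0\}|\le\min\{q,2m\}$. By (4.4),

$$|J|\le n-1+\min\{q-m,\,m\}\le n-1+\min\{\lfloor q/2\rfloor,\,n-1\}.\qquad\square$$

**Remark 4.4.** The proof applies to any family of convex sets, and so has a consequence for Lagrangian duality. Let $f_0,\dots,f_r$ be closed proper convex functions on $\mathbb R^n$, all finite at some point $x_0$. If $f_0+\sum_i\mu_if_i\ge0$ with all $\mu_i>0$, then such an inequality holds with at most $2n$ of the functions $f_1,\dots,f_r$, the others being deleted together with their domains.

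Indeed, the closed perspective of $f_i$ is a support function $\sigma_i$ on $\mathbb R^{n+1}$. It equals $sf_i(x/s)$ for $s>0$ and $+\infty$ for $s<0$. Thus (3.3) holds for $s\ne0$. It follows for $s=0$ by applying subadditivity to $(x,0)+\tau(x_0,1)$ and letting $\tau\downarrow0$. Now apply (4.5) in dimension $n+1$ and set $s=1$.

To obtain a necessary condition, we must also ensure that multipliers exist. Define

$$\widehat N=\bigcup\operatorname{cl}\sum_{t\in T'}\big(\mu_t^LC_t^L+\mu_t^UC_t^U\big),$$

where the union runs over all finite $T'\subset T(\bar x)$ and all nonnegative multipliers. We have $\operatorname{cone}\Gamma\subset\widehat N\subset\operatorname{cl}\operatorname{cone}\Gamma$. Hence $\widehat N$ is closed whenever $\operatorname{cone}\Gamma$ is. Example 6.1 shows that the converse fails.

**Theorem 4.5.** *Let $\Omega$ be locally star-shaped at $\bar x$, and let ACQ hold.*

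(i) *Assume that $\widehat N$ is closed and that the USRCs of the objective endpoints are bounded. If $\bar x$ is weak efficient, then the KKT condition holds with $|T'|\le\max\{n,2n-2\}$.*

(ii) *Conversely, assume that $\Gamma^\circ=T_\Omega(\bar x)$. If the KKT condition holds for every linear scalar objective minimized over $\Omega$ at $\bar x$, with its gradient as USRC, then $\widehat N$ is closed.*

*Proof.* (i) The convex hull $Y$ of the $2p$ objective USRCs is compact. If $\sigma_Y(d)<0$ for some $d\in D_\Omega(\bar x)$, then all objective endpoints strictly decrease along $d$, which is impossible. Since $\sigma_Y$ is continuous, it is nonnegative on $T_\Omega(\bar x)$, and hence on $\Gamma^\circ$.

The support function of $\widehat N=\operatorname{cl}\operatorname{cone}\Gamma$ is $0$ on $\Gamma^\circ$ and $+\infty$ elsewhere. By Lemma 2.1(i), the closed set $Y+\widehat N$ contains the origin. This gives (3.2) for some weights and some finite $T'$. Theorem 4.3 then gives the bound.

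(ii) Let $\xi\in\operatorname{cl}\operatorname{cone}\Gamma=T_\Omega(\bar x)^\circ$. Since $\Omega-\bar x\subset T_\Omega(\bar x)$, the point $\bar x$ minimizes $-\langle\xi,\cdot\rangle$ over $\Omega$. The KKT condition for this objective says that $\xi\in\widehat N$. □

## 5. SUFFICIENT CONDITIONS FOR FEWER CONSTRAINTS

If $C_0$ is compact and $\operatorname{cone}\Gamma$ is closed, then (3.2) gives $0\in C_0+\operatorname{cone}\Gamma$, and Carathéodory's theorem applies. For unbounded $C_0$ this sum need not be closed. The following lemma shows that more than $n$ constraints can be needed only if the cone has a nonclosed projection.

**Lemma 5.1.** *Let $N=\operatorname{cone}\bigcup_{i\in I}C_i$ and let $J$ be a support. Suppose that every support has more than $n$ elements. Then there are a subspace $W$ and a point $x^*\in B_{\bar J}\cap W$ such that $B_0\cap W$ is a neighbourhood of $x^*$ in $W$, and $N+W^\perp$ is not closed.*

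*Proof.* We begin with a Radon-type argument. Let $E$ be a convex cone with $B_J\cap\operatorname{ri}E=\emptyset$. Let $P\subset J$ be minimal with $B_P\cap\operatorname{ri}E=\emptyset$. We claim that

$$1\le|P|\le\dim E-\dim(E\cap B_P). \tag{5.1}$$

The first inequality holds because $\operatorname{ri}E\ne\emptyset$. For the second, choose $x_i\in B_{P\setminus\{i\}}\cap\operatorname{ri}E$ for each $i\in P$. It suffices to show that these points are linearly independent modulo $\operatorname{span}(E\cap B_P)$. A nontrivial relation can be written as

$$y+\sum_{i\in P_1}\lambda_ix_i=y'+\sum_{i\in P_2}\lambda_ix_i,$$

where $y,y'\in E\cap B_P$, all $\lambda_i>0$, and $P_1,P_2\subset P$ are disjoint with $P_1\ne\emptyset$. The left side lies in $\operatorname{ri}E$ and in $B_{P\setminus P_1}$. The right side lies in $B_{P\setminus P_2}$. Their common value thus belongs to $B_P\cap\operatorname{ri}E$, a contradiction. This proves (5.1).

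Start with $E=B_0$, and replace $E$ by $E\cap B_P$ as long as $\operatorname{ri}E$ misses $B_J$. By (5.1) the process stops. It yields a set $S\subset J$ for which $E=B_0\cap B_S$ and $W=\operatorname{span}E$ satisfy

$$|S|\le n-\dim W,\qquad B_J\cap\operatorname{ri}E\ne\emptyset.$$

Any $x^*\in B_J\cap\operatorname{ri}E$ has the required neighbourhood property.

With the multipliers of (3.3), set

$$\varphi=\sigma_0+\sum_{i\in S}\mu_i\sigma_i,\qquad\psi=\sum_{i\in J\setminus S}\mu_i\sigma_i.$$

The domain of $\varphi$ is $E$, whose interior in $W$ contains $x^*$. Since $\psi(x^*)$ is finite, this interior meets $\operatorname{ri}(W\cap\operatorname{dom}\psi)$. Lemma 2.1(iii) gives $\xi\in W$ with $\langle\xi,\cdot\rangle\le\varphi$ and $-\langle\xi,\cdot\rangle\le\psi$ on $W$. Since $\psi\le0$ on $N^\circ$,

$$-\xi\in(N^\circ\cap W)^\circ=\operatorname{cl}(N+W^\perp).$$

Suppose that $N+W^\perp$ is closed. Project onto $W$ and apply Lemma 2.1(ii). We obtain $R\subset I$ with $|R|\le\dim W$, points $\zeta_i\in C_i$ and numbers $\nu_i>0$ such that $\xi+\sum_{i\in R}\nu_i\zeta_i\in W^\perp$. Then $\varphi+\sum_{i\in R}\nu_i\sigma_i$ is nonnegative on $W$ and equals $+\infty$ outside $W$. So $S\cup R$ is a support with at most $n$ elements, contrary to the hypothesis. □

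**Theorem 5.2.** *Suppose that the KKT condition holds with some finite index set.*

(i) *If $\operatorname{cone}\Gamma$ is polyhedral, it holds with the same weights and some $T'\subset T(\bar x)$ with $|T'|\le n$.*

(ii) *If $\operatorname{cone}\Gamma$ is closed, it holds with the same weights and some $T'\subset T(\bar x)$ with $|T'|\le\max\{n,2n-4\}$.*

*Proof.* Let $(C_i)_{i\in I}$ consist of all sets $C_t^L$ and $C_t^U$ with $t\in T(\bar x)$. Then $N=\operatorname{cone}\Gamma$. It suffices to bound the size of a support $J$ of least cardinality.

If $N$ is polyhedral, then $N+W^\perp$ is closed for every subspace $W$. So (i) follows from Lemma 5.1.

For (ii), suppose that $|J|>\max\{n,2n-4\}$, and let $W$ and $x^*$ be given by Lemma 5.1. By (4.4), every frame $S$ satisfies

$$|S\setminus\{0\}|\ge2n-2-\ell. \tag{5.2}$$

Some frame has at most $2n-2\ell$ elements, so $\ell\le2$.

We have $N^\circ\subset B_i$ for every $i\in I$. If a frame omitted the index $0$, the closed convex cone $N^\circ$ would lie in $V$ and so have dimension at most two. It would then be polyhedral, and so would $N=N^{\circ\circ}$. This is impossible because $N+W^\perp$ is not closed.

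Hence every frame contains $0$ and, by (5.2), has at least $2n-1-\ell$ elements. Comparison with $2n-2\ell$ gives $\ell=1$. Every frame therefore has at least $2n-2=2m$ elements, and Lemma 4.1(ii) applies.

We claim that all the vectors $u_k,v_k$ lie in $N+W^\perp$. A vector attached to an index $i\ne0$ belongs to $B_i^\circ\subset N^{\circ\circ}=N$. The vector attached to the index $0$ is orthogonal to $V$ by (4.1), and hence to $x^*$. As a linear function it is nonpositive on $B_0\cap W$, which is a neighbourhood of $x^*$ in $W$. It therefore belongs to $W^\perp$. This proves the claim.

By (4.1), $M_k^\perp=M_{k-1}^\perp+\mathbb R_+u_k+\mathbb R_+v_k$. Induction on $k$ shows that $N+W^\perp$ contains the hyperplane $V^\perp$. A convex cone containing a linear hyperplane is that hyperplane, a closed half-space, or the whole space. Thus $N+W^\perp$ is closed, a contradiction. □

The last bound requires no assumption on $\operatorname{cone}\Gamma$.

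**Theorem 5.3.** *Suppose that the extended KKT condition holds with a finite set $T'$. Then it holds with the same weights and a set $T''\subset T'$ with $|T''|\le\max\{n,2n-3\}$.*

*Proof.* Let $(C_i)_{i\in I}$ consist of the sets $C_t^L$ and $C_t^U$ with $t\in T'$. Let $J$ be a minimal extended support, with multipliers $\mu_i\ge0$. Suppose that $|J|>\max\{n,2n-3\}$.

Put $\widetilde C_i=\mu_iC_i+C_i^\infty$, and let $\widetilde\sigma_i$ be its support function. Positive multiples of $\widetilde C_i$ have the same form, so $J$ is a minimal support for $C_0$ and $(\widetilde C_i)_{i\in J}$. The barrier cone of $\widetilde C_i$ is $B_i$ if $\mu_i>0$ and $\operatorname{cl}B_i$ if $\mu_i=0$. In both cases its polar is $C_i^\infty$.

Apply Lemmas 4.1(i) and 4.2 to this family. They give

$$2n-2\le|J|\le2n-\ell-1.$$

Hence $\ell=1$ and $|J|=2n-2>n$, so $m=n-1\ge2$. By (4.4), every frame has at least $2m$ elements other than $0$. Thus Lemma 4.1(ii) applies, and none of its indices is $0$. Set

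$$\varphi=\sigma_0+\sum_{i\in J\setminus\{i_m,j_m\}}\widetilde\sigma_i.$$

The first $m-1$ pairs of indices occur in this sum, so $\varphi=+\infty$ outside $M_{m-1}$. The vector $d$ of Lemma 4.2 spans $V$ and satisfies $\varphi(d)=0$. Subadditivity gives $\varphi(-d)\ge0$, so $\varphi\ge0$ on $V$.

The convex set $\{\varphi<0\}$ therefore lies in $M_{m-1}\setminus V$. By (4.1), one of the functions $\langle u_m,\cdot\rangle$ and $\langle v_m,\cdot\rangle$ is positive on all of this set. By symmetry, suppose that it is the first. Since $u_m\in C_{i_m}^\infty$, the support function of the cone $C_{i_m}^\infty$ equals $+\infty$ wherever $\varphi<0$. It is also nonnegative everywhere. Its sum with $\varphi$ is thus nonnegative.

Consequently $J\setminus\{j_m\}$ is an extended support, with multiplier zero at $i_m$. This contradicts the minimality of $J$. □

## 6. EXAMPLES

We first turn a finite family of nonempty closed convex sets $C_0$ and $C_t$, $t\in T$, into a program. Put $h_i=\sigma_i$ if $C_i$ is a singleton. Otherwise put

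$$h_i(x)=\min\big\{\sigma_i(x),\ \operatorname{dist}(x,C_i^\circ)^{1/2}\big\}.$$

The function $h_i$ is real-valued and has the same sign as $\sigma_i$ at every point. Moreover, $h_i(\tau x)/\tau\to\sigma_i(x)$ as $\tau\downarrow0$. So $C_i$ is an upper regular convexificator of $h_i$ at $0$. In (3.1), take

$$p=1,\qquad F_1(x)=[h_0(x),\,h_0(x)+\|x\|^2],\qquad G_t=[h_t-1,\,h_t+1],\qquad A_t=[0,1],$$

with $\bar x=0$ and with $C_i$ as the convexificator of both corresponding endpoints.

Then $g_t=h_t$, all constraints are active, and $\Omega=\Gamma^\circ$ is a closed convex cone. Hence $\Omega$ is locally star-shaped at $0$ and ACQ holds. Assumption 4.1 of [10] also holds, since each maximum occurring in it equals a single endpoint up to a constant.

If the family has a support, then (3.3) gives $\sigma_0\ge0$ on $\Omega$, so $0$ is weak efficient. All hypotheses of [10, Thm. 4.5] are then satisfied. The KKT condition holds with $T'$ exactly when $T'$ contains a support, and likewise for the extended condition.

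Let $e_1,\dots,e_n$ be the standard basis. For $C_0=\{e_1+\dots+e_n\}$ and $C_t=\{-e_t\}$, $t=1,\dots,n$, all $n$ constraints are needed. This proves sharpness whenever one of our bounds equals $n$. The remaining cases are covered by the next three examples.

**Example 6.1** (sharpness of Theorems 4.3 and 4.5(i)). Let $1\le r\le n-1$ and write $x=(y_1,\dots,y_{n-1},z)$. Take $C_0=\{e_1+\dots+e_{n-1}\}$. The constraint sets are the singletons $\{-e_j\}$ for $r<j\le n-1$, and the $2r$ unbounded sets

$$H_j^\pm=\{\mp ae_j-be_n:\ a>0,\ b\ge1/a\},\qquad1\le j\le r.$$

The support function of $H_j^\pm$ is $\eta(\pm y_j,z)$, where

$$\eta(s,z)=\begin{cases}-2\sqrt{sz},&s\ge0,\ z\ge0,\\+\infty,&\text{otherwise.}\end{cases}$$

The corresponding constraint function is $-2\sqrt{s_+z_+}+(s_-^2+z_-^2)^{1/4}$, where $s=\pm y_j$ and the subscripts denote positive and negative parts. All data are therefore continuous, and the objective is smooth.

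With all multipliers equal to one, the left side of (3.3) takes only the values $0$ and $+\infty$. So the whole family is a support.

Now let $J$ be any support, and test (3.3) at $x=se_j+e_n$. The objective contributes $s$, and the constraints not attached to $j$ contribute $0$.

- If $j>r$ and $\{-e_j\}$ is absent, the sum is negative for $s<0$.
- If $j\le r$ and $H_j^+$ is absent, the sum is at most $s$ for $s<0$.
- If $j\le r$, $H_j^+$ has multiplier $\mu>0$, and $H_j^-$ is absent, the sum is $s-2\mu\sqrt s<0$ for small $s>0$.

Thus all $n-1+r$ constraints are needed. Taking $r=\min\{\lfloor q/2\rfloor,n-1\}$ when this number is positive, and the linear example otherwise, shows that the first bound in (4.5) is attained for all $n$ and $q$.

For $r=n-1$, the sum of the support functions of the constraints is the indicator function of $\Omega=\mathbb R_+e_n$. Hence $\widehat N=\Omega^\circ=\{\xi:\xi_n\le0\}$ is closed, and Theorem 4.5(i) applies. On the other hand, $e_1\in\widehat N\setminus\operatorname{cone}\Gamma$, so $\operatorname{cone}\Gamma$ is not closed.

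For $n\ge3$, this program has KKT multipliers but none with $|T'|\le n$. The count in [10, Thm. 4.5] therefore fails, also after the amendment in [11].

For the other two examples, let $n\ge3$ and write $x=(y_1,\dots,y_{n-2},w,z)$. Put $e=e_1+\dots+e_{n-2}$ and

$$Q_j^\pm=\{\mp ae_j-ce_{n-1}-be_n:\ a>0,\ b\ge1/a,\ c\ge a^2\},\qquad1\le j\le n-2.$$

These sets are closed and convex. Their support functions are $\theta(\pm y_j,w,z)$, where

$$\theta(s,w,z)=\sup_{a>0}\,(-as-a^2w-z/a)\quad\text{if }w,z\ge0,$$

and $\theta=+\infty$ otherwise. In particular,

$$\theta(s,0,z)=\eta(s,z),\qquad\theta(s,1,0)\le s^2/4. \tag{6.1}$$

The function $\theta$ is finite when $w>0$ and $z\ge0$. Hence every $Q_j^\pm$ has recession cone $\operatorname{cone}\{-e_{n-1},-e_n\}$.

**Example 6.2** (sharpness of Theorem 5.3). Take $C_0=\{e\}$. The constraint sets are the $2n-4$ sets $Q_j^\pm$ and the ray $R=\mathbb R_+e_{n-1}$. The sum of all support functions is finite only when $y=0$, $w=0$ and $z\ge0$, and it vanishes there. So the whole family is a support.

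Consider any extended support. At $x=se_j+e_n$, the support functions of $R$ and of all the recession cones vanish. By (6.1) and the argument of Example 6.1, every $Q_j^\pm$ must occur with a positive multiplier.

Suppose that $R$ is absent, and take $x=-se_1+e_{n-1}$ with $s>0$. The remaining recession terms vanish at $x$. By (6.1), the total is at most $-s+\mu s^2/4$, where $\mu$ is the sum of the multipliers. This is negative for small $s$. Hence all $2n-3$ constraints are needed.

**Example 6.3** (sharpness of Theorem 5.2(ii)). Take $C_0=e+\mathbb R_+e_{n-1}$. The constraint sets are the $Q_j^\pm$ and the singletons $\{-e_{n-1}\}$ and $\{-e_n\}$.

As in Example 6.2, the sets $Q_j^\pm$ form a support. The two singletons contribute nonpositive terms at $x=se_j+e_n$. The same tests therefore show that every support, and even every extended support, contains all $2n-4$ sets $Q_j^\pm$.

It remains to check that $\operatorname{cone}\Gamma$ is closed. The set

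$$P_j^\pm=\{\mp ae_j-ce_{n-1}-be_n:\ b,c\ge0,\ 0\le a\le b^{1/3}c^{2/3}\}$$

is a closed convex cone containing $Q_j^\pm$, $-e_{n-1}$ and $-e_n$. Its points with $a=0$ lie in $\operatorname{cone}\{-e_{n-1},-e_n\}$. A point with $a>0$ belongs to $Q_j^\pm$ after multiplication by $c/a^2$. Therefore

$$\operatorname{cone}\Gamma=\sum_{j=1}^{n-2}(P_j^++P_j^-).$$

Along a convergent sequence in this sum, the nonnegative parameters $b$ and $c$ of each summand are bounded. Hence so are the parameters $a$. Passing to a subsequence shows that the limit belongs to the sum.

Finally, all the constraint support functions are negative at $e_{n-1}+e_n$. So the bound cannot be lowered by adding a Slater or Mangasarian–Fromovitz condition.

## 7. CONCLUSIONS

We have determined how many constraints a KKT condition with unbounded convexificators requires when its multipliers are fixed before the closure is taken. Provided that multipliers exist, the sharp number is $\max\{n,2n-2\}$. Admitting recession cones lowers it to $\max\{n,2n-3\}$, and the closed cone qualification lowers it to $\max\{n,2n-4\}$. Neither of these standard remedies restores the classical number $n$ in high dimension. That number is valid when the active convexificators generate a polyhedral cone, or when at most three of the constraints involved have an unbounded convexificator.

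## REFERENCES

[1] I. Bárány, Positive bases, cones, Helly-type theorems. *Math. Slovaca* **74** (2024) 717–722.

[2] J.M. Borwein, Direct theorems in semi-infinite convex programming. *Math. Program.* **21** (1981) 301–318.

[3] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83** (1981) 495–530.

[4] S. Caro and A. Hantoute, Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. Preprint arXiv:2602.12821 (2026).

[5] A.Ya. Dubovitskii and A.A. Milyutin, Extremum problems in the presence of restrictions. *USSR Comput. Math. Math. Phys.* **5** (1965) 1–80.

[6] M. Ehrgott and S. Nickel, On the number of criteria needed to decide Pareto optimality. *Math. Methods Oper. Res.* **55** (2002) 329–345.

[7] N.A. Gadhi and A. Ichatouhane, A note on the paper "Optimality conditions for nonsmooth interval-valued and multiobjective semi-infinite programming". *RAIRO-Oper. Res.* **55** (2021) 13–22.

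[8] N.A. Gadhi and A. Ichatouhane, Comments on "Optimality conditions for nonsmooth interval-valued and multiobjective semi-infinite programming". *RAIRO-Oper. Res.* **55** (2021) 719–721.

[9] M.A. Goberna and N. Kanzi, Optimality conditions in convex multiobjective SIP. *Math. Program.* **164** (2017) 167–191.

[10] M. Jennane, E.M. Kalmoun and L. Lafhim, Optimality conditions for nonsmooth interval-valued and multiobjective semi-infinite programming. *RAIRO-Oper. Res.* **55** (2021) 1–11.

[11] M. Jennane, E.M. Kalmoun and L. Lafhim, Erratum to "Optimality conditions for nonsmooth interval-valued and multiobjective semi-infinite programming". *RAIRO-Oper. Res.* **55** (2021) 23–25.

[12] V. Jeyakumar and D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators. *J. Optim. Theory Appl.* **101** (1999) 599–621.

[13] A. Kabgani and M. Soleimani-damaneh, Characterization of (weakly/properly/robust) efficient solutions in nonsmooth semi-infinite multiobjective optimization using convexificators. *Optimization* **67** (2018) 217–235.

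[14] M. Katchalski, The dimension of intersections of convex sets. *Israel J. Math.* **10** (1971) 465–470.

[15] V.L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Math. USSR Sb.* **8** (1969) 235–247.

[16] D.T. Luc, A multiplier rule for multiobjective programming problems with continuous data. *SIAM J. Optim.* **13** (2002) 168–178.

[17] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton, NJ (1970).

[18] J. Ward, Structure of efficient sets for convex objectives. *Math. Oper. Res.* **14** (1989) 249–257.
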